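# THE EXACT WORST-CASE RATE OF MEAN-SQUARE GAUSSIAN APPROXIMATION FOR MULTIVARIATE EMPIRICAL DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

For any probability measure $\mu$ on $R^k$, the normalized empirical distribution function $V_n$ converges in law, for the supremum norm, to a Gaussian process $G$ (Dudley [8, Theorem 2]). That theorem gives no speed. We ask how close $V_n$ and $G$ can be brought on one probability space, for fixed $k\ge2$ and the least favorable $\mu$.

If the error is measured in mean square, either at the worst point or integrated over the unit cube, we prove that its exact order is
$$n^{-1/2}(\log n)^{k-1/2}.$$
The same holds for $p$-th means, $2\le p<\infty$. For the supremum norm, we show that the worst-case expected error lies between constant multiples of
$$n^{-1/2}(\log n)^{k-1/(2k-2)}/\log\log n\qquad\text{and}\qquad n^{-1/2}(\log n)^k .$$
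The exact order in that norm is not determined here.

For $k=1$, Komlós, Major and Tusnády [11] obtained the rate $n^{-1/2}\log n$ in the supremum norm. For the uniform law, Tusnády [20] obtained $n^{-1/2}\log^2n$ when $k=2$, and Massart [13] obtained $n^{-1/(2k)}$ up to logarithms. For arbitrary $\mu$, the best rates I have found in the literature are, up to logarithms, $n^{-1/(4k-2)}$ (Borisov [5]) and $n^{-1/6}$ (Dedecker, Merlevède and Rio [7]). Mean-square couplings in Euclidean and Hilbert norms are studied by Bonis [4] and Ruan [18].

In the other direction, Beck [2] proved the lower bound $n^{-1/2}(\log n)^{(k-1)/2}$. Huang, Lin, Wang and Pang [9] obtain the exponent $k-3/2$ in $L^2$ from the positivity of the empirical measure. They also show that one nonzero third moment forces an error of order $n^{-1/2}$. Our lower bounds add up the effects of third moments over many scales.

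An abstract coupling theorem is proved in §2. The results on empirical measures are stated in §3. The upper bounds are proved in §§4–5 and the lower bounds in §6.

*Acknowledgments.* Several devices are borrowed. The hypothesis in §2 is a relative of Koltchinskii's Haar approximation condition [10]. Bonis [4] bounds a transport velocity by Gaussian integration by parts. The use of one coordinate as time in §4 follows Nikolov [15], and the estimate there is a form of the Widrow–Hoff loss bound [6]. The Walsh functions of §6, and positive products as test functions, appear in Wengiel [22]. Lemma 5 treats many layers at once, at the cost of a logarithm; for single layers see [3] and [22].

## 2. Coupling Poisson and Gaussian functionals

Throughout, $p\ge2$ and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Positive constants $C,c$ are absolute in this section and afterwards depend only on $k$.

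Let $\mu$ be a probability measure charging each point of a finite set. Let $H=L^2(\mu)$, and let $|\cdot|_q$ be the norm of $L^q(\mu)$. A *scale* is a sequence of orthogonal projections $0=P_0\le P_1\le\cdots$, eventually equal to $I$, such that
$$|g|_\infty\le2^{j/2}|g|_2\qquad(g\in P_jH).\tag{1}$$
Equivalently, $\sum e_i(x)^2\le2^j$ for an orthonormal basis of $P_jH$. Put
$$d_j=P_j-P_{j-1},\qquad [f]=\sup_{j\ge0}2^{j/2}|f-P_jf|_2 .$$
If $[f]\le1$, then
$$|d_jf|_2^2\le2^{1-j},\qquad |d_jf|_\infty\le\sqrt2.\tag{2}$$

For $m>0$ let $\Pi_m(f)=\int f\,d(N-m\mu)$, where $N$ is a Poisson process with intensity $m\mu$. Let $W_m$ be the centered Gaussian linear functional with $EW_m(f)^2=m|f|_2^2$. In sums such as $W_a+\Pi_b$ the terms are independent. Couplings are composed by sampling from conditional laws.

**THEOREM 1.** *For any scale and any $m>0$, there is a coupling such that, for all $f\in H$ and $p\ge2$,*
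$$\|\Pi_m(f)-W_m(f)\|_p\le C[f]\big(\sqrt{p\log(2+m)}+p\big).$$

We shall use the Maurey–Pisier inequality [17, Theorem 2.2]. If $Y,Y'$ are independent copies of a centered Gaussian vector, $u$ is a smooth vector-valued map, and $\Psi\ge0$ is convex, then
$$E\Psi(u(Y)-Eu(Y))\le E\Psi\big(\tfrac\pi2u'(Y)Y'\big).\tag{3}$$
For standard $Y$ and real $u$ it gives $\|u-Eu\|_p\le C\sqrt p\,\|\,|\nabla u|\,\|_p$.

**LEMMA 1.** *Let $(Y_s,\Xi_s)$, $a\le s\le b$, be pairs of random linear functionals on $H$, with bounded second moments and joint law weakly continuous in $s$. Suppose that*
$$\frac d{ds}Ee^{iY_s(\xi)}=E\big[i\Xi_s(\xi)e^{iY_s(\xi)}\big]\qquad(\xi\in H).$$
*Then in some coupling $\|Y_b(f)-Y_a(f)\|_p\le\int_a^b\|\Xi_s(f)\|_p\,ds$ for all $f$ and $p$.*

*Proof.* By Fourier inversion, the laws of $Y_s$ solve the continuity equation with the square-integrable velocity $v_s(y)=E[\Xi_s\mid Y_s=y]$. For such a solution, the superposition principle [1, Theorem 8.2.1] gives a random absolutely continuous curve $y_s$ with these marginal laws and with $\dot y_s=v_s(y_s)$. Apply the inequalities of Minkowski and Jensen. Q.E.D.

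**LEMMA 2.** *For every $g\in H$,*
$$\|\Pi_m(g)\|_p\le C\big(\sqrt{pm}\,|g|_2+p\,m^{1/p}|g|_p\big).$$
*If $[f]\le1$, $a\ge0$ is an integer, and $|g|\le\sum_{j>a}|d_jf|$, then $\|\Pi_m(g)\|_p\le C(p+m2^{-a})$.*

*Proof.* For independent centered variables, Rosenthal's inequality in the form of [16] reads
$$\Big\|\sum\zeta_i\Big\|_p\le C\sqrt p\Big(\sum E\zeta_i^2\Big)^{1/2}+Cp\Big(\sum E|\zeta_i|^p\Big)^{1/p}.$$
Apply it to $M$ copies of $\Pi_{m/M}(g)$ and let $M\to\infty$ to get the first assertion.

Put $g_a=\sum_{j>a}|d_jf|$. By (2), $|g_a|_2^2\le C2^{-a}$ and $g_a\le g_{a+i}+2i$. Thus $\mu(g_a>2i+1)\le C2^{-a-i}$, and
$$\int(e^{g_a/4}-1-g_a/4)\,d\mu\le C2^{-a}.$$
Hence $E\exp(\pm\Pi_m(g)/4)\le\exp(Cm2^{-a})$, which gives the second assertion. Q.E.D.

Given $m$, let $J$ be the largest $j\ge1$ with $2^j\le m/16$, or $0$ if there is none. Write $P=P_J$ and $W=W_m$.

**LEMMA 3.** *Let $\psi$ be entire and real on the real axis, with $\psi(0)=\psi'(0)=\psi''(0)=0$ and $|\psi''(z)|\le e^{(\operatorname{Im}z)^2}$. There are random linear functionals $U_x$, determined by $W$, such that*
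$$E\big[iU_x(\xi)e^{iW(\xi)}\big]=\psi(iP\xi(x))\,Ee^{iW(\xi)}\tag{4}$$
*and, for $[f]\le1$,*
$$\Big\|m\int U_x(f)\,d\mu(x)\Big\|_p\le C\big(p+|\psi'''(0)|\sqrt{pJ}\big).\tag{5}$$
*Suppose also that $|\psi'(z)|\le e^{(\operatorname{Im}z)^2}$. Then $\int U_x(f)\,dN(x)$ satisfies the same bound whenever $N$ is a Poisson process independent of $W$, with intensity $\rho m\mu$ and $1/8\le\rho\le4$.*

*Proof.* Write $W(\xi)=\sqrt m\langle g,\xi\rangle$ with $g$ standard Gaussian in $H$. Let $g'$ be an independent copy, and let $E'$ denote expectation over $g'$. For $1\le j\le J$ and $0\le r\le1$ put
$$P_{j,r}=P_{j-1}+rd_j,\qquad z_{j,r}=m^{-1/2}P_{j,r}(g+ig').$$
By (1), the real and imaginary parts of $z_{j,r}(x)$ are independent normal variables with a common variance at most $s_j=2^j/m\le1/16$. For entire $\chi$ with $|\chi(z)|\le C(1+|z|)e^{|z|^2}$,
$$E\big[\chi(z_{j,r}(x))e^{iW(\xi)}\big]=\chi(iP_{j,r}\xi(x))\,Ee^{iW(\xi)}.\tag{6}$$
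Indeed, this is immediate for exponentials, hence true for powers. Cauchy's estimates dominate the Taylor series of $\chi$ by the integrable function $C(1+|z|)e^{4|z|^2}$, which gives the general case.

Define
$$A_j^\chi(x)=\int_0^1E'\chi(z_{j,r}(x))\,dr,\qquad U_x(f)=\sum_{j=1}^Jd_jf(x)\,A_j^{\psi'}(x).$$
The $U_x$ are real, by the symmetry of $g'$. Applying (6) and telescoping in $j$ proves (4).

Put $T_j^\chi=m\int d_jf\,A_j^\chi\,d\mu$. If $\chi(0)=0$, it has mean zero by (6). Its gradient in $g$ is
$$\sqrt m\int_0^1P_{j,r}\big(d_jf\cdot E'\chi'(z_{j,r})\big)\,dr .$$
By (2), (3) and Minkowski's inequality,
$$\|T_j^\chi\|_p\le C\sqrt{p/s_j}\,\sup_{x,r}\|E'\chi'(z_{j,r}(x))\|_p.\tag{7}$$

Let $a$ be the largest $j\in[1,J]$ with $ps_j<1$, or $0$ if there is none. Since $|E'\psi''(z_{j,r}(x))|\le C$, the terms $T_j^{\psi'}$ with $j>a$ contribute at most $Cp$ to (5).

For $j\le a$ write $\psi'(z)=\frac12\psi'''(0)z^2+R(z)$. Then $|R'(z)|\le C|z|^2e^{(\operatorname{Im}z)^2}$, so (7) gives $\|T_j^R\|_p\le Cp\sqrt{ps_j}$. These bounds also sum to at most $Cp$.

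What remains is $\frac12\psi'''(0)(q(g)-Eq(g))$, where
$$q(g)=\sum_{j\le a}\int_0^1\!\!\int d_jf\,(P_{j,r}g)^2\,d\mu\,dr=\sum_{i,l\le a}\int h_{il}\,d_ig\,d_lg\,d\mu .$$
Here, for $i\le l$, we have $h_{il}=h_{li}=(P_a-P_l)f+\theta\,d_lf$, with $\theta=1/2$ if $i<l$ and $\theta=1/3$ if $i=l$. Thus $|h_{il}|_2^2\le2^{1-l}$. By (1), the $(i,l)$ block of $q$ has squared Hilbert–Schmidt norm at most $2^{1-|i-l|}$. So $q$ has Hilbert–Schmidt norm at most $C\sqrt J$ and, by Schur's test, operator norm at most $C$. Diagonalization and Bernstein's inequality give $\|q-Eq\|_p\le C(\sqrt{pJ}+p)$. This proves (5).

For the last assertion it suffices to bound the compensated Poisson integral. Condition on $g$. Now $|A_j^{\psi'}|\le C$, and $m2^{-a}\le2p$ if $a<J$. The second part of Lemma 2 therefore bounds the contribution of all $j>a$ by $Cp$.

For $j\le a$, the bound $|\psi'(z)|\le C|z|^2e^{(\operatorname{Im}z)^2}$ gives $\|A_j^{\psi'}(x)\|_p\le Cps_j$. By (2) and the first part of Lemma 2, these terms contribute at most
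$$C\sum_{j\le a}ps_j\big(\sqrt{p/s_j}+p\,s_j^{-1/p}\big)\le Cp\sum_{j\le a}\sqrt{ps_j}\le Cp .$$
Q.E.D.

**PROPOSITION 1.** *Let $Z_m=W_m+\Pi_m$.*

(a) *$Z_m$ can be coupled with $W_{3m/2}+2\Pi_{m/8}$ so that the difference $D$ satisfies $\|D(f)\|_p\le Cp[f]$ for all $f,p$.*

(b) *$Z_m$ can be coupled with $\frac12Z_{4m}$ so that the difference satisfies the bound of Theorem 1.*

*Proof.* For (a) take $q=3$ and $1\le s\le2$. For (b) take $q=2$ and $\frac12\le s\le1$. Independently of $W$, let
$$R_s=W_{(1-s^{2-q})m}+s\Pi_{s^{-q}m}.$$
At the two ends of the interval, $W+R_s$ has the two laws to be coupled. Since $m2^{-J}\le32$, Lemma 2 gives $\|R_s(f-Pf)\|_p\le Cp[f]$. It is thus enough to couple the end values of $Y_s(\xi)=W(\xi)+R_s(P\xi)$.

We have
$$\frac d{ds}Ee^{iY_s(\xi)}=m\int\psi(iP\xi)\,d\mu\cdot Ee^{iY_s(\xi)},$$
where
$$\psi(z)=\frac\partial{\partial s}\Big[(1-s^{2-q})\frac{z^2}2+s^{-q}(e^{sz}-1-sz)\Big].$$
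At the origin $\psi(z)=O(z^3)$, and in case (a) $\psi(z)=O(z^4)$. Also $\psi=\pi_2+\pi_1e^{sz}$, where $\pi_i$ is a polynomial of degree at most $i$ with bounded coefficients.

Let $\Phi$ be the entire extension of the normal distribution function. Write $\psi=\psi_1+e^{sz}\psi_2$, with
$$\psi_1(z)=\psi(z)\Phi(-z),\qquad\psi_2(z)=e^{-sz}\psi(z)\Phi(z).$$
For $z=u+iy$ we have $|\Phi(z)|\le e^{y^2/2}\Phi(u)$ and $\Phi(z)+\Phi(-z)=1$. Hence $C(1+y^2)e^{y^2/2}$ bounds $\psi_1$ and $\psi_2-\pi_1$ when $u\ge-1$, and bounds $\psi_1-\pi_2$ and $\psi_2$ when $u\le1$. By Cauchy's estimates on unit discs, $\psi_1''$, $\psi_2'$ and $\psi_2''$ are at most $Ce^{y^2}$ in modulus.

Lemma 3, applied to constant multiples of $\psi_1$ and $\psi_2$, supplies functionals $U^1_x$ and $U^2_x$. Let $N$ be the Poisson process in $R_s$, and put
$$\Xi_s=m\int U_x^1\,d\mu(x)+s^q\int U_x^2\,dN(x).$$
Adding a point $x$ to $N$ multiplies $e^{iY_s(\xi)}$ by $e^{isP\xi(x)}$. By Mecke's formula and (4), the pairs $(Y_s,\Xi_s)$ satisfy the hypothesis of Lemma 1. The bounds of Lemma 3 finish the proof, since in case (a) $\psi_1'''(0)=\psi_2'''(0)=0$. Q.E.D.

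*Proof of Theorem 1.* Let $M=\lceil\log_{5/4}(2+m)\rceil$. Choose $m_i=(5/4)^{i-1}m_1$ with $m_1+\dots+m_M=m$. Then $m_1\le1$.

Start with a copy $G_1$ of $W_{m_1}$. At step $i$ we have a copy $G_i$ of $W_{m_i}$. Take a copy $\Pi^i$ of $\Pi_{m_i}$ independent of the past. Sampling conditionally on $G_i+\Pi^i$ alone, as in Proposition 1(a), write
$$G_i+\Pi^i=\hat G_i+2\hat\Pi^i+D_i ,$$
where $\hat G_i$ and $\hat\Pi^i$ are independent copies of $W_{3m_i/2}$ and $\Pi_{m_i/8}$. With fresh Gaussian randomness, split $\hat G_i=G_{i+1}+G_i'$ into independent copies of $W_{5m_i/4}$ and $W_{m_i/4}$.

By induction, $G_{i+1}$ and all the $G_l',\hat\Pi^l$ with $l\le i$ are mutually independent. Summing over $i$ therefore couples $\Pi_m+W_{m_1}$ with $W_{m_1+m/2}+2\Pi_{m/8}$, with difference $\sum D_i$.

Let $[f]\le1$, and put
$$h_i=E\Big[\exp\Big(\theta\sum_{l\ge i}D_l(f)\Big)\Bigm| G_i\Big],\qquad h_{M+1}=1 .$$
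By construction,
$$h_i=E\big[e^{\theta D_i(f)}E[h_{i+1}\mid\hat G_i]\bigm| G_i\big].$$
Nelson's theorem [14] says that conditional expectation between standard Gaussian vectors with cross-covariance $\rho I$ is a contraction from $L^2$ to $L^{1+\rho^{-2}}$. For $G_{i+1}$ and $\hat G_i$ we have $\rho^2=5/6$. Since $\frac12=\frac1{22}+\frac5{11}$, Hölder's inequality gives
$$\|h_i\|_2\le\|e^{\theta D_i(f)}\|_{22}\,\|h_{i+1}\|_2 .$$
Each $D_i(f)$ is centered, with $\|D_i(f)\|_p\le Cp$. Thus $E\exp(\theta\sum D_i(f))\le e^{CM\theta^2}$ for $|\theta|\le c$, and
$$\Big\|\sum D_i(f)\Big\|_p\le C(\sqrt{pM}+p).$$

Removing a copy of $W_{m_1}$ from each side costs $C\sqrt p$. So $\Pi_m$ is coupled with $2Z_{m/8}$ within the required bound.

Finally, use Proposition 1(b) to couple successively the functionals $2^{1-i}Z_{4^im/8}$, $i\ge0$. The errors sum to at most
$$C\sum_i2^{-i}\big(\sqrt{p\log(2+4^im)}+p\big)\le C\big(\sqrt{p\log(2+m)}+p\big).$$
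The sequence therefore converges. By the central limit theorem its limit has the law of $W_m$. Q.E.D.

## 3. Rates for empirical measures

Fix $k\ge2$. Let $X_1,\dots,X_n$ be independent with law $\mu$ on $R^k$, let $\mu_n$ be their empirical measure, and put $\mu^n=\sqrt n(\mu_n-\mu)$. As in [8], let $B_t$ be the product of the intervals $[\min(0,t_j),\max(0,t_j))$, and let $V_n(t)=\mu^n(B_t)$.

The limit $G$ is centered Gaussian with covariance $\mu(B_s\cap B_t)-\mu(B_s)\mu(B_t)$. Both processes lie in the space $\mathcal J$ of bounded functions continuous from below, with the supremum norm. Write $L=\log(n+2)$.

**THEOREM 2.** *For every $\mu$ and $n$, the sample and $G$ can be defined on one probability space so that, for all $p\ge2$,*
$$\sup_t\|V_n(t)-G(t)\|_p\le Cn^{-1/2}L^{k-1/2}\sqrt p\,(1+p/L),\tag{8}$$
$$\Big\|\sup_t|V_n(t)-G(t)|\Big\|_p\le Cn^{-1/2}L^k(1+p/L)^{3/2}.\tag{9}$$

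If $F$ is bounded and 1-Lipschitz on $\mathcal J$, then $F(V_n)$ lies between the measurable variables $F(G)\pm\sup|V_n-G|$. So for such $F$ the upper and lower integrals in [8, Theorem 2] converge at the rate $n^{-1/2}L^k$, uniformly in $\mu$.

**THEOREM 3.** *There is a probability measure $\mu$ on $R^k$ such that, for every sufficiently large $n$, there are bounded functions $F_1,F_2$ on $\mathcal J$, with $F_i(V_n)$ measurable, having the following properties.*

(a) *$F_1$ is 1-Lipschitz for the seminorm of $L^2([0,1]^k,dt)$, and*
$$EF_1(V_n)-EF_1(G)\ge cn^{-1/2}L^{k-1/2}.$$

(b) *$F_2$ is 1-Lipschitz for the supremum norm, and*
$$EF_2(V_n)-EF_2(G)\ge cn^{-1/2}L^{k-1/(2k-2)}/\log L .$$

Together these give the main result.

**THEOREM 4.** *For fixed $k\ge2$ and $2\le p<\infty$, both*
$$\sup_\mu\,\inf\Big(E\int_{[0,1]^k}|V_n-G|^p\,dt\Big)^{1/p}\qquad\text{and}\qquad\sup_\mu\,\inf\,\sup_t\|V_n(t)-G(t)\|_p$$
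*have exact order $n^{-1/2}(\log n)^{k-1/2}$ as $n\to\infty$. The infima are over all couplings.*

*Proof.* The first quantity is at most the second, which is bounded by (8). In any coupling, the difference in Theorem 3(a) is at most $(E\int_{[0,1]^k}|V_n-G|^p\,dt)^{1/p}$. Q.E.D.

## 4. A scale for orthants

Let $O_t=\{x:x_j<t_j\text{ for all }j\}$. We also write $x<t$ for $x\in O_t$.

**PROPOSITION 2.** *For any probability measure on $\{0,\dots,2^\ell-1\}^k$, there is a scale on its support such that $[1_{O_t}]\le5(\ell+1)^{k-1}$ for all $t$.*

*Proof.* Number the points of the support $1,\dots,N$ in order of their last coordinates, and let $\mu_i$ be their masses. The first $k-1$ coordinates of point $i$ lie in exactly $(\ell+1)^{k-1}$ dyadic boxes. Let $v_i$ be the indicator vector of this family of boxes, normalized to length one.

An orthant in the first $k-1$ coordinates is a disjoint union of at most $(\ell+1)^{k-1}$ dyadic boxes. Hence $f=1_{O_t}$ has the form
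$$f(i)=\langle u,v_i\rangle1_{i\le b},\qquad|u|\le(\ell+1)^{k-1}.$$

For $h\in H$ put
$$w_i=\sum_{l\le i}\mu_lh(l)v_l,\qquad Th(i)=\tfrac12\langle v_i,w_{i-1}+w_i\rangle .$$
The operator $T$ is triangular with positive diagonal, so it is invertible. Telescoping gives
$$\sum_{l\le i}\mu_l\,h(l)\,Th(l)=\tfrac12|w_i|^2 .\tag{10}$$
In particular $|Th|_\infty^2\le2|h|_2|Th|_2$.

For $j\ge1$ let $P_j$ be the spectral projection of $(TT^*)^{1/2}$ for the interval $[2^{1-j},\infty)$. Each $g\in P_jH$ equals $Th$ with $|h|_2\le2^{j-1}|g|_2$. So (1) holds.

Now solve $h+2^jTh=f$. By (10),
$$\sum_{l\le i}\mu_lh(l)^2+2^{j-1}|w_i|^2=\langle u,w_{\min(i,b)}\rangle .$$
Taking $i=b$ gives $|w_b|\le2^{1-j}|u|$. Taking $i=N$ then gives $|h|_2^2\le2^{1-j}|u|^2$. Since $(I-P_j)T$ has norm at most $2^{1-j}$,
$$|f-P_jf|_2\le3|h|_2\le5\cdot2^{-j/2}|u| .$$
For $j=0$ use $|f|_2\le1$. Q.E.D.

## 5. Proof of Theorem 2

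The indicator of $B_t$ is a signed sum of $2^k$ orthant indicators. Also, $\mu$ is the image under its marginal quantile functions of a measure on $[0,1]^k$ with uniform marginals, and orthants pull back to orthants. We may therefore assume that $\mu$ has uniform marginals, and index both processes by $O_t$, $t\in[0,1]^k$. Call a continuous copy of $G$ a *bridge*. Put
$$S_n(t)=\sqrt n\,\mu^n(O_t),\qquad e_n(p)=L^{k-3/2}\sqrt p\,(L+p).$$
Note that $p^{3/2}\le e_n(p)$ and $L^{k-1}(\sqrt{pL}+p)\le2e_n(p)$.

Let $m\le n$ and $n\le2^\ell<2n$. Apply Theorem 1 and Proposition 2 to the cubes of side $2^{-\ell}$. Then complete the Poisson and Gaussian processes according to their conditional laws. Each $O_t$ differs from a grid orthant by a set of measure at most $k/n$, on which both processes have $L^p$ norm at most $Cp$. Thus
$$\sup_t\|\Pi_m(O_t)-W_m(O_t)\|_p\le Ce_n(p).\tag{11}$$

We prove by induction on $n$ that some coupling satisfies
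$$\sup_t\|S_n(t)-\sqrt n\,G(t)\|_p\le Ae_n(p)\quad\text{for all }p,$$
with $A=A(k)$. Every coupling gives the bound $C\sqrt{np}$, so we may assume $n$ large.

Use (11) with $m=n-n^{3/4}$. Let $N$ be the number of Poisson points, and list them in random order. Write
$$W_m(O_t)=\sqrt m\,G_1(t)+\mu(O_t)Z,$$
where $Z$ is the total mass of $W_m$ and $G_1$ is a bridge independent of $Z$. By (11), both $N-m-Z$ and $S_N(t)-\sqrt m\,G_1(t)$ have $L^p$ norm at most $Ce_n(p)$.

On $\Omega_0=\{|N-m|\le n^{3/4}/2\}$, append $n'=n-N$ further observations, with centered sum $S'$. Couple them to a bridge $G_2$ by the induction hypothesis, independently of everything else given $N$. Off $\Omega_0$, take a fresh sample of size $n$ and a fresh bridge $G_2$. Given $N$, the resulting $n$ observations are independent with law $\mu$. Moreover $G_1,G_2,Z$ are independent.

Put $\nu=(n-m-Z)^+$. Then
$$G=(\sqrt m\,G_1+\sqrt\nu\,G_2)/\sqrt{m+\nu}$$
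is a bridge independent of $Z$. On $\Omega_0$,
$$S_n-\sqrt nG=(S_N-\sqrt mG_1)+(S'-\sqrt{n'}G_2)+(\sqrt{n'}-\sqrt\nu)G_2+(\sqrt{m+\nu}-\sqrt n)G .$$

Fix $t$. The first term has norm at most $Ce_n(p)$. Since $n'\le2n^{3/4}$, the second has norm at most $0.9Ae_n(p)$. The third and fourth are bounded in modulus by $|N-m-Z|^{1/2}|G_2(t)|$ and $n^{-1/2}|Z|\,|G(t)|$, so their norms are at most $Ce_n(p)$. The complement of $\Omega_0$ has probability at most $2e^{-c\sqrt n}$, and contributes at most
$$C\sqrt{np}\,e^{-c\sqrt n/p}\le Cp^{3/2}.$$
The total is at most $(0.9A+C)e_n(p)$. For large $A$ the induction closes, proving (8).

For (9), put $q=p+L$ and use the grid of mesh $1/n$. The maximum of $|S_n-\sqrt nG|$ over the grid has $L^q$ norm at most $(n+1)^{k/q}Ae_n(q)\le Ce_n(q)$.

Within a cell, $S_n$ oscillates by at most $k$ plus the number of observations in $k$ slabs of measure $1/n$. These counts have bounded exponential moments, so the largest such oscillation has $L^q$ norm at most $Cq$. The increments of $\sqrt nG$ have variance at most $kn\max_j|t_j-t_j'|$. By chaining and a union bound, its largest oscillation on a cell has $L^q$ norm at most $C\sqrt q$. This proves (9). Q.E.D.

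## 6. Proof of Theorem 3

In this section $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ refer to Lebesgue measure on the unit cube.

Let $w$ take the values $1,-1,-1,1,-1,1,1,-1$ on the successive eighths of $[0,1)$. It is orthogonal to quadratic polynomials. Its primitive therefore vanishes at both ends and is orthogonal to affine functions. The primitive is also affine on each eighth.

An *octal box* $R$ of shape $r=(r_1,\dots,r_k)$ is a product of 8-adic intervals of lengths $8^{-r_l}$. Its level is $|r|=\sum r_l$. Let $w_R$ be the product of copies of $w$ transported to the sides of $R$. By the properties just listed, the $w_R$ are mutually orthogonal, and so are their primitives $x\mapsto\int_{t>x}w_R\,dt$.

Let $H_j$ be the span of the $w_R$ of level $j$. Its dimension is $D_j=8^j\binom{j+k-1}{k-1}$, so $8\le D_{j+1}/D_j\le8k$. For a suitable constant $\kappa$, the formula
$$\bar\rho(x)=\kappa8^j\int_{t>x}\rho\,dt=\langle\rho,a_j(x)\rangle\qquad(\rho\in H_j)$$
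defines an isometry $\rho\mapsto\bar\rho$ of $\bigoplus H_j$ into $L^2$. Here $a_j(x)\in H_j$ is continuous in $x$. Since $x$ lies in one box of each shape, $|a_j(x)|_2^2\le\kappa^2D_j$.

**LEMMA 4.** *There are disjoint sets $A_j\subset(0,1)^k$, $j\ge1$, of sizes $N_j\in[cD_j,D_j]$, and functions $\rho_x\in H_j$ for $x\in A_j$, such that*

(i) *$\bar\rho_x(y)=\delta_{xy}$ for $x\in A_j$ and $y\in A_1\cup\dots\cup A_j$;*

(ii) *$\big|\sum_{x\in A_j}c_x\rho_x\big|_2^2\le CD_j^{-1}\sum c_x^2$ for all real $c_x$;*

(iii) *$\sum_{y\in A_j}\bar\rho(y)^2\le CD_j|\rho|_2^2$ for $\rho\in H_i$, $1\le i\le j$.*

*Proof.* We use the Bourgain–Tzafriri theorem in the form given in [19]: among $M$ unit vectors with $\sum u\otimes u\le\Lambda I$, there are at least $cM/\Lambda$ whose Gram matrix has spectrum in $[1/3,3]$.

Suppose $A_1,\dots,A_{j-1}$ are chosen. Let $Q$ project $H_j$ onto the orthogonal complement of the vectors $a_j(y)$ at these earlier points. Then $\int|Qa_j(x)|_2^2\,dx=\operatorname{rank}Q\ge D_j/2$. Hence the open set $O=\{x:|Qa_j(x)|_2^2>D_j/4\}$ has measure at least $c$. It contains none of the earlier points.

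The vector $b(x)=(a_1(x),\dots,a_j(x))$ satisfies $\int b\otimes b\,dx=I$, and on $O$ its squared length is comparable to $D_j$. The $M$ points of a sufficiently fine grid in $O$ thus satisfy $\sum b\otimes b\le CMI$. The quoted theorem selects at least $cD_j$ of them with $\sum b\otimes b\le CD_jI$. Every subset of these satisfies (iii).

Apply the theorem again, to the normalized vectors $Qa_j(x)$ at the selected points, with $\Lambda=C$. We obtain a set $A_j$ of at least $cD_j$ points for which the Gram matrix of the $Qa_j(x)$ is at least $(D_j/12)I$. In particular $N_j\le D_j$. The dual basis $(\rho_x)$ in their span satisfies (i) and (ii). Q.E.D.

For large $J$, let $\mathcal E$ be the span of the functions $t\mapsto1_{x<t}$ with $x\in A_1\cup\dots\cup A_J$. Put
$$|\rho|_*=\sup\{\langle\rho,y\rangle:y\in\mathcal E,\ \sup|y|\le1\}\le|\rho|_2 .$$

**LEMMA 5.** *Let $K=\lceil J^{(k-2)/(k-1)}\rceil$. Let $Z=\sum g_Rw_R$, summed over octal boxes with level in $(J-K,J]$, where the $g_R$ are independent standard normal variables. Then*
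$$E|Z|_*\le C\sqrt{KJ^{k-2}}\,\log J .$$

*Proof.* Let $v(t,t')$ be the covariance of $Z$, and let $y$ be a measurable maximizer in the definition of $|Z|_*$. For complex $\beta$ put
$$\nu_\beta(t)=\exp\big(\beta Z(t)-\beta^2v(t,t)/2\big),\qquad f(\beta)=E\int\nu_\beta\,y\,dt .$$
Then $f$ is entire, $|f|\le1$ on the real axis, and $f'(0)=E|Z|_*$.

Let $M_r$ be the operator of averaging over boxes of shape $r$. Then
$$E|M_r\nu_\beta|_2^2=E\exp\big(|\beta|^2v(t,t')\big),$$
where $t,t'$ are independent uniform points of one uniformly chosen box of shape $r$. The smallest octal box containing both points has shape $r+u$, where the $u_l$ are independent and $\Pr(u_l\ge i)=8^{-i}$.

Put $h=(|r|-J)^+$. Counting the shapes $r'\le r+u$ at each of the $K$ levels gives
$$|v(t,t')|\le K\min(J+1,\,K+h+|u|)^{k-1}\le C_1KJ^{k-2}(1+h+|u|).$$
Let $\varepsilon^{-2}=C_1KJ^{k-2}$. For $|\beta|\le\varepsilon$ it follows that
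$$E|M_r\nu_\beta|_2^2\le e^{1+h}Ee^{|u|}\le Ce^h .$$

Let $Q_r$ be the tensor product of the one-dimensional differences $M_{r_l}-M_{r_l-1}$, with $M_{-1}=0$. These are orthogonal projections with sum $I$, and $Q_r\le M_r$. The function $Q_r1_{x<\cdot}$ vanishes outside a set of measure at most $8^{k-|r|}$. There are at most $2D_J$ points $x$, and $|Q_ry|\le2^k$ pointwise. Thus
$$|Q_ry|_2^2\le C\min(1,J^{k-1}8^{-h}).$$
For $|\beta|\le\varepsilon$ we conclude that
$$|f(\beta)|\le C\sum_re^{h/2}\min(1,J^{k-1}8^{-h})^{1/2}\le CJ^{2k}.$$

By Cauchy's estimates, a Taylor polynomial of $f$ of degree $d\le C\log J$ is within $1$ of $f$ on $[-\varepsilon/2,\varepsilon/2]$. It is bounded there by $2$. Bernstein's inequality for polynomials gives $|f'(0)|\le4d/\varepsilon$. Q.E.D.

*The measure.* For a small constant $\eta\le1/(32k)$, to be fixed below, put
$$\lambda=\sum_j\eta^j\sum_{x\in A_j}\delta_x .$$
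Let $\lambda_J$ be the part with $j\le J$, translated by $(J,\dots,J)$. Define
$$\mu=\theta\Big(\lambda+\sum_{J\ge1}2^{-J}\lambda_J\Big),$$
with $\theta$ chosen to give total mass one.

Given a large $n$, let $J$ be the largest integer with $(\eta/2)^J\ge n^{-1/2}$. Then $J$ is comparable to $L$. For (a) we use the unit cube and $K=\lfloor J/2\rfloor$. For (b) we use the cube carrying $\lambda_J$, translated back to the origin, and the $K$ of Lemma 5.

In either case let $p_j$ be the mass of a point of $A_j$, so that $np_j\ge\theta\sqrt n$ for $j\le J$. On the cube put $S(t)=\sqrt n\,\mu^n([0,t))$. In case (a) this is $\sqrt nV_n(t)$. In case (b) it is an alternating sum of $2^k$ values of $\sqrt nV_n$. Let $\Gamma$ be formed from $\sqrt nG$ in the same way.

*The test function.* For $J-K<j\le J$ and $x\in A_j$, define
$$Y_x(y)=(np_j)^{-1/2}\kappa8^j\langle\rho_x,y\rangle .$$
Extend $\bar\rho_x$ by zero outside the cube. By Fubini's theorem,
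$$Y_x(S)=(np_j)^{-1/2}\sum_{i\le n}\big(\bar\rho_x(X_i)-E\bar\rho_x(X_i)\big).$$
The $Y_x(\Gamma)$ are Gaussian with the same covariances.

Let $u_j=p_j^{-1/2}\sum_{x\in A_j}c_x\bar\rho_x$. By Lemma 4, the integral $\int_{A_i}u_j^2\,d\mu$ is zero for $i<j$, equals $\sum c_x^2$ for $i=j$, and is at most $C(8k\eta)^{i-j}\sum c_x^2$ for $i>j$. Young's convolution inequality then gives
$$\operatorname{Cov}\big((Y_x(\Gamma))_x\big)\le CI .\tag{12}$$

Since $|\bar\rho_x|\le C$, the same estimates give $\int\bar\rho_x^{\,q}\,d\mu=p_j(1+O(\eta))$ for $q=2,3,4$. Also $(\int\bar\rho_x\,d\mu)^2=o(p_j)$, by the Cauchy–Schwarz inequality and $\mu(\bigcup_{i\ge j}A_i)\to0$. Fix $\eta$ so small that, for large $n$, the central moments of $\bar\rho_x$ of orders $2,3,4$ lie in $[p_j/2,2p_j]$. Then, for $|u|\le2$,
$$Ee^{iuY_x(S)}=\exp\Big(-\frac{\sigma_x^2u^2}2-\frac{i\gamma_xu^3}{6\sqrt{np_j}}+O\Big(\frac1{np_j}\Big)\Big),\qquad\sigma_x^2,\gamma_x\in[\tfrac12,2].$$

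Put $\omega_x(z)=2e^{\sigma_x^2/2}\sin z-e^{2\sigma_x^2}\sin2z$. Both $\omega_x$ and $\omega_x'$ have mean zero at $Y_x(\Gamma)$, whereas
$$E\omega_x(Y_x(S))=\gamma_x(np_j)^{-1/2}+O\big((np_j)^{-1}\big).$$
Define
$$\varphi(y)=\sum_{J-K<j\le J}\frac{\sqrt{np_j}}{N_j}\sum_{x\in A_j}\omega_x(Y_x(y)).$$
Then $|\varphi|\le C\sqrt n$ and, for large $n$,
$$E\varphi(\Gamma)=0,\qquad E\varphi(S)\ge K/3 .\tag{13}$$
The gradient of $\varphi$ in $L^2$ is
$$\nabla\varphi(y)=\sum_j\frac{\kappa8^j}{N_j}\sum_{x\in A_j}\omega_x'(Y_x(y))\,\rho_x,\qquad\text{where }\ \frac{8^j}{N_j}\le CJ^{1-k}.\tag{14}$$

*Proof of (a).* By Lemma 4(ii) and the orthogonality of the $H_j$, we have $|\nabla\varphi|_2\le C\sqrt K\,J^{1-k}$ everywhere. Take
$$F_1(f)=\frac{\varphi(\sqrt nf)}{C\sqrt{nK}\,J^{1-k}} .$$
Since $K=\lfloor J/2\rfloor$, assertion (a) follows from (13).

*Proof of (b).* Now $S$ and $\Gamma$ lie in $\mathcal E$ almost surely. We first show that $|\nabla\varphi|_*$ is small at typical points, and then cut $\varphi$ off elsewhere.

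The vector $\nabla\varphi(\Gamma)$ is a centered function of $Y=(Y_x(\Gamma))$, so (3) applies. Given $Y$, the vector on the right of (3) is Gaussian. By (12), (14) and Lemma 4(ii), its covariance is at most
$$C\bigoplus_jJ^{2-2k}D_j^{-1}I_{H_j}\le CJ^{3-3k}\bigoplus_j8^{-j}I_{H_j}=CJ^{3-3k}\operatorname{Cov}Z .$$
The expectation of a seminorm of a centered Gaussian vector increases with the covariance. Lemma 5 therefore gives
$$E|\nabla\varphi(\Gamma)|_*\le M/4,\qquad\text{where }\ M=C\sqrt K\,J^{1/2-k}\log J .$$

Put
$$b=M^2\sqrt{np_J},\qquad\Psi(y)=|\varphi(y)|/b+|\nabla\varphi(y)|_*/M .$$
Using (12), write $Y$ as a linear image, of norm at most $C$, of a standard Gaussian vector. As a function of that vector, $|\nabla\varphi(\Gamma)|_*$ has Lipschitz constant at most $CD_{J-K}^{-1/2}\le n^{-c}$. Since $K=o(J)$, the function $\varphi(\Gamma)$ has Lipschitz constant at most
$$C\Big(\sum_jnp_j/N_j\Big)^{1/2}\le n^{-c}\sqrt{np_J}.$$
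Gaussian concentration gives $\Pr(\Psi(\Gamma)>1/2)\le n^{-2}$ for large $n$.

By (14), Lemma 4(ii) and its adjoint form,
$$|\nabla\varphi(y)-\nabla\varphi(y')|_2\le C(np_J)^{-1/2}|y-y'|_2 .\tag{15}$$
Since also $|\nabla\varphi|_2\le C$, the function $\Psi$ is $n^{-1/5}$-Lipschitz for the supremum norm when $n$ is large. In the coupling of Theorem 2, (9) with $p=2L$ gives $\sup|S-\Gamma|\le CL^k$ outside an event of probability $n^{-2}$. Hence $\Pr(\Psi(S)>1)\le2n^{-2}$.

On $\mathcal E$, with the supremum norm, define
$$\tilde\varphi=\varphi\cdot\min\big(1,(2-\Psi)^+\big).$$
On the open set $\{\Psi<3\}$ we have $|\varphi|\le3b$, and $\varphi$ is locally $3M$-Lipschitz. By (15), $\Psi$ is locally $(CM/b)$-Lipschitz there. On the open set $\{\Psi>2\}$ the function $\tilde\varphi$ vanishes. Thus $\tilde\varphi$ is $CM$-Lipschitz on all of $\mathcal E$. By (13) and the two probability bounds,
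$$E\tilde\varphi(S)-E\tilde\varphi(\Gamma)\ge K/3-Cn^{-3/2}\ge K/4 .$$

Extend $\tilde\varphi$ to all bounded functions on the cube, keeping its bound and its Lipschitz constant. Compose it with the linear map taking $V_n$ to $S$, and divide by $2^kCM\sqrt n$. This gives a bounded 1-Lipschitz function $F_2$ with
$$EF_2(V_n)-EF_2(G)\ge\frac{c\sqrt K\,J^{k-1/2}}{\sqrt n\,\log J}\ge\frac{c\,L^{k-1/(2k-2)}}{\sqrt n\,\log L}.$$
Q.E.D.

*Note.* The worst-case combinatorial discrepancy of $n$ points with respect to boxes has order $(\log n)^{k-1/2}$ ([15], [21], [22], [12]). For $k\ge3$, Theorem 3(b) shows that the worst-case coupling error in the supremum norm, multiplied by $\sqrt n$, has strictly larger order. In that norm our bounds place the exponent of $\log n$ between $3/2$ and $2$ for $k=2$, and between $11/4$ and $3$ for $k=3$. I have not closed these gaps. The measure in Theorem 3 is purely atomic, and no lower bound is claimed for the uniform law.
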